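# The Logarithmic Limit of Mutual Information Regularization in Variational Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vera, Rey Vega and Piantanida bounded the generalization error of variational classifiers by an expression whose main term is $\sqrt{\mathcal I(U;X)}\,\log n/\sqrt n$, where $\mathcal I(U;X)$ is the mutual information between input and representation. They asked how tight this is, and proposed $\sqrt{\mathcal I(U;X)}$ as a regularizer. We establish limits on every bound and every regularizer that depends on the model only through this quantity. The data follow a fixed logistic model, the learner knows the exact mutual information, and the penalty is any nondecreasing function of it. If the model class contains the restricted Boltzmann machine encoders of width $m\gg\sqrt{n\log n}$, then every minimizer has excess risk or generalization error at least of order $\min\{m/n,1/\log n\}$. For unlimited width we find the exact optimum: the best excess risk that any penalty guarantees is $(\lambda_*+o(1))/(2\log n)$, for an explicit constant $\lambda_*$. The linear penalty attains it, just above a sharp threshold between memorization and consistency. The square-root penalty attains only order $1/\sqrt{\log n\,\log\log n}$. On the same data and encoders, weight decay converges polynomially.

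## 1 Introduction

A generalization bound is often used to design a learning rule: add the bound to the training loss and minimize the sum. Vera, Rey Vega and Piantanida (2023) follow this route for classifiers that pass the input $X$ through a random representation $U$. Their bound motivates objectives of the form

$$\text{empirical cross-entropy}+\Psi\big(\mathcal I(U;X)\big).\tag{1}$$

A linear $\Psi$ gives the information bottleneck (Tishby et al., 1999). They close by asking about the tightness of their bound and by suggesting a square-root $\Psi$, for which they see the estimation of mutual information as the main obstacle.

Their theorem also involves a covering number of the model class and a partition of the input space. It therefore leaves open how much of the regularization can be done by the mutual information itself. We answer this question with the estimation obstacle removed. The learner is given the exact value of $\mathcal I(U;X)$, and $\Psi$ may be tuned with knowledge of both the sample and the true distribution.

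### 1.1 Our Contributions

For logistic data and restricted Boltzmann machine (RBM) encoders of unlimited width, the main result reads informally

$$\text{best excess cross-entropy guaranteed by any }\Psi\;=\;\frac{\lambda_*+o(1)}{2\log n}.\tag{2}$$

Here $\lambda_*$ is the largest conditional entropy of the label, minus the smallest loss that a decoder can incur. Accuracy $\varepsilon$ thus requires $e^{\Theta(1/\varepsilon)}$ samples, even for logistic regression in one dimension.

The learner can spend information in two ways. If its excess risk is $D$, refining the representation lowers the loss at a rate of $2D$ per nat. Alternatively, one nat isolates $n/\log n$ training points, which lowers the training loss by $\lambda_*/\log n$. Once $D$ falls below the value in (2), memorization is the better use. No function of the total information can tell the two uses apart.

Theorem 1 turns this comparison into a lower bound for finite widths and for every larger model class. Theorems 2 and 3 give the sharp constants for general, linear and square-root penalties. Their main ingredient is that RBM encoders have no substantially cheaper way to memorize, whatever their width and weights, because their likelihoods are log-concave in the input. Proposition 1 shows that weight decay achieves a polynomial rate on the same problem.

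### 1.2 Related Literature

Finite-sample analysis of the information bottleneck goes back to Shamir et al. (2010), who treat finite alphabets. The closest lower bounds are those of Hafez-Kolahi et al. (2019). They show that learning from discrete inputs of entropy $H$ can require $2^{\Omega(H/\varepsilon)}$ samples, using heavy-tailed distributions that are hard for every learner. Our distribution is fixed and easy to learn, and the slow rate is caused by the regularizer. They also show that an unrestricted learned encoder can memorize while keeping its entropy low. Theorem 1(b) is a finite-width form of that idea, and our division of outputs into two kinds is modelled on their division of inputs into frequent and rare ones.

Kolchinsky et al. (2019) and Amjad and Geiger (2020) describe other degeneracies of the bottleneck objective. Later upper bounds for learned encoders add the information between the encoder and the sample (Kawaguchi et al., 2023), or replace $\mathcal I(U;X)$ by a description length (Sefidgaran et al., 2023). These works do not determine the risk of the minimizers of (1).

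Nonlinear penalties (Rodríguez Gálvez et al., 2020) and phase transitions (Wu and Fischer, 2020) have been studied for the population objective. Our threshold is a finite-sample effect. In spirit it is closer to the analysis of description-length penalties on hypotheses by Grünwald and Langford (2007) and Zhu and Srebro (2025). To our knowledge, neither a lower bound on the rate for all $\Psi$ nor an exact rate for (1) with learned encoders was previously known.

The proofs use three classical ideas: the Shannon lower bound for locally quadratic distortions (Linder and Zamir, 1999), the relation between mutual and Fisher information in large populations of units (Brunel and Nadal, 1998), and uniform convergence over convex sets (Ranga Rao, 1962).

Section 2 sets up the model and Section 3 states the theorems. Section 4 examines two other possible causes of the slow rate, and Section 5 concludes. The theorems are proved in Appendices A and B, using auxiliary results from Appendix C.

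#### Notation and Conventions

| Symbol | Meaning |
|---|---|
| $\mathcal I$, $\mathcal H$, $\mathcal H_d$ | Mutual information, entropy and differential entropy, in nats |
| $h(p)$, $\mathrm{kl}(p\Vert p')$ | Binary entropy and binary KL divergence |
| $\sigma(z)$ | Sigmoid $1/(1+e^{-z})$ |
| $P$, $P_n$ | True and empirical laws of $(X,Y)$ |
| $\Lambda$, $\varepsilon_n$ | $\log n$ and $2\sqrt{\Lambda/n}$ |
| $x_+$, $a_n\sim b_n$ | $\max\{x,0\}$ and $a_n/b_n\to1$ |
| $C$, $\kappa$ | Positive constants depending only on $P$ and the floor $c$ below |

The training sets are the initial segments of one i.i.d. sequence. All results hold on a single event of probability one, simultaneously for all penalties and minimizers.

## 2 Definitions

### 2.1 The Learning Model

Let $X\in[0,1]^d$ and $Y\in\{0,1\}$. A *model* $\theta$ consists of an encoder $q(\cdot|x)$, which generates $U$, and a decoder $Q(u)$, the predicted probability of label 1. As in Vera et al. (2023), predicted probabilities have a floor: $Q(u)\in[c,1-c]$ for a fixed $c\in(0,\frac12)$. The loss is

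$$\ell_\theta(x,y)=\mathbb E\big[-y\log Q(U)-(1-y)\log(1-Q(U))\,\big|\,X=x\big].\tag{3}$$

It lies between $\ell_0=-\log(1-c)$ and $M=-\log c$. Put $B=M-\ell_0$, so that $\sigma(-B)=c$ and $\sigma(B)=1-c$.

Write $\mathcal L(\theta)=P\ell_\theta$, $\mathcal L_{\rm emp}(\theta)=P_n\ell_\theta$ and $H=\mathcal H(Y|X)$. Let $\mathcal I(\theta)=\mathcal I(U;X)$, computed under $P$. With $\eta=P(Y=1|X)$, the excess risk and the generalization error are

$$\mathrm{Exc}(\theta)=\mathcal L(\theta)-H=\mathbb E\,\mathrm{kl}(\eta\Vert Q(U)),\qquad \mathrm{Gen}(\theta)=\mathcal L(\theta)-\mathcal L_{\rm emp}(\theta).$$

A *softmax decoder* applies $\sigma$ to an affine function of $u$ clipped to $[-B,B]$. An *RBM encoder* has conditionally independent units $U_j\sim\mathrm{Bernoulli}(\sigma(\langle w_j,x\rangle+b_j))$. We use the following classes.

1. $\mathcal R_m$ consists of RBM encoders with at most $m$ units and softmax decoders, and $\mathcal R_\infty=\bigcup_m\mathcal R_m$.
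2. $\overline{\mathcal R}_\infty$ consists of the encoders of $\mathcal R_\infty$ with arbitrary decoders.
3. $\mathcal G_m$ consists of scalar Gaussian encoders $\mathcal N(\mu(x),\nu^2)$ with softmax decoders, where $\nu>0$ and $\mu$ is a ReLU network with one hidden layer of at most $m$ units.

**Definition 1.** A *penalty* is a nondecreasing function $\Psi:[0,\infty]\to[0,\infty]$ with $\Psi(0)<\infty$. A *$\tau$-minimizer* over a class $\Theta$ is a model in $\Theta$ at which $\mathcal L_{\rm emp}+\Psi(\mathcal I)$ is within $\tau$ of its infimum over $\Theta$.

### 2.2 Connections with Related Results

Definition 1 covers the bottleneck penalty $\lambda\mathcal I$, the penalty $\gamma\sqrt{\mathcal I}$ of Vera et al., convex Lagrangians and hard information budgets. It also covers the minimization of any risk bound $\mathcal L\le\mathcal L_{\rm emp}+\Psi(\mathcal I)$, whose constants may depend on the class, the distribution and $n$.

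All our classes contain a model with $\mathcal I=0$, so the infimum is finite. Since $\Psi$ is monotone, every $\tau$-minimizer $\theta$ satisfies

$$\mathcal L_{\rm emp}(\theta)\le\mathcal L_{\rm emp}(\theta')+\tau\quad\text{for all }\theta'\in\Theta\text{ with }\mathcal I(\theta')\le\mathcal I(\theta).\tag{4}$$

This is what allows us to treat all penalties at once.

## 3 Limits of Regularization by Mutual Information

**Assumptions 1.** The following hold throughout.

1. $X$ has a density on $[0,1]^d$ bounded by $F$, and $d\ge1$ is fixed.
2. $\eta=\sigma(Z)$, where $Z=\langle v,X\rangle+v_0$ with $v\ne0$, and $|Z|\le B_0<B$.

Two functions describe the two uses of information. The first is the gain from memorization. For $\alpha\in[0,1]$, let $t_\alpha\ge0$ be the smallest number with $P(|Z|<t_\alpha)=\alpha$, and put

$$\Gamma(\alpha)=\mathbb E\big[(h(\eta)-\ell_0)\mathbf 1\{|Z|<t_\alpha\}\big].$$

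The quantity $h(\eta)-\ell_0$ is positive and decreases with $|Z|$. Hence $\Gamma$ is increasing and concave, and

$$\Gamma(\alpha)=\max\big\{\mathbb E[(h(\eta)-\ell_0)\varphi(X)]:\ 0\le\varphi\le1,\ \mathbb E\varphi(X)=\alpha\big\}.\tag{5}$$

Define

$$\lambda_*=\sup_{0<\alpha\le1}\frac{\Gamma(\alpha)}{\alpha}=\Gamma'(0+)=\operatorname{ess\,sup}h(\eta)-\ell_0,\qquad \gamma_*=\sup_{0<\alpha\le1}\frac{\Gamma(\alpha)}{\sqrt\alpha}.$$

If $0$ is in the support of $Z$, then $\lambda_*=\log(2(1-c))$.

The second function is the asymptotic information cost of excess risk $D$:

$$R(D)=\mathcal H_d(S)-\tfrac12\log(4\pi eD),\qquad S=2\arcsin\sqrt\eta .$$

The variable $S$ has a bounded density $f_S$ on $(0,\pi)$, so $R(D)$ is finite.

**Theorem 1 (Lower bound for every penalty).** *Let $m_n/\sqrt{n\log n}\to\infty$. Let $\hat\theta_n$ be a $\tau_n$-minimizer over a class $\Theta_n$, for an arbitrary penalty $\Psi_n$.*

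*(a) Suppose $\Theta_n\supseteq\mathcal R_{m_n}$ and $\tau_n=o(\rho_n)$, where $\rho_n=\min\{m_n/n,1/\log n\}$. Then for all large $n$,*
$$\max\{\mathrm{Exc}(\hat\theta_n),\mathrm{Gen}(\hat\theta_n)\}\ge\frac{\lambda_*}{13}\,\rho_n .$$

*(b) Suppose $\Theta_n\supseteq\mathcal G_{m_n}$ and $\tau_n=o(\rho_n)$, where $\rho_n=\min\{m_n/n,1\}$. Then the same maximum is at least $\kappa\rho_n$ for all large $n$.*

**Theorem 2 (Main result).** *Let $\Theta$ be $\mathcal R_\infty$ or $\overline{\mathcal R}_\infty$, and let $\tau_n=o(1/\log n)$. Let $\hat\theta_n$ be any $\tau_n$-minimizer for $\Psi_n$, and evaluate all quantities at $\hat\theta_n$.*

*(a) For arbitrary penalties, if $\mathrm{Gen}_+=o(1/\log\log n)$, then*
$$\mathrm{Exc}\ge\frac{\lambda_*-o(1)}{2\log n}.$$

*(b) Let $\Psi_n(\mathcal I)=\lambda_n\mathcal I$. If $\limsup\lambda_n\log n<\lambda_*$, then $\liminf\mathrm{Gen}>0$. If $\liminf\lambda_n\log n>\lambda_*$ and $\lambda_n\to0$, then*
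$$\mathrm{Exc}\sim\frac{\lambda_n}2,\qquad \mathrm{Gen}=o\Big(\frac1{\log n}\Big),\qquad \mathcal I=R(\lambda_n/2)+o(1).$$

*(c) Let $\Psi_n(\mathcal I)=\gamma_n\sqrt{\mathcal I}$. If $\limsup\gamma_n\sqrt{\log n}<\gamma_*$, then $\liminf\mathrm{Gen}>0$. For any $\gamma_n$, if $\mathrm{Gen}_+\to0$, then*
$$\mathrm{Exc}\ge\frac{\gamma_*-o(1)}{2\sqrt{\log n\,\log\log n}}.$$
*If $\gamma_n=\gamma/\sqrt{\log n}$ with $\gamma>\gamma_*$, then $\mathrm{Gen}\to0$ and $\mathrm{Exc}\sim\gamma/(2\sqrt{\log n\,\log\log n})$.*

Part (a) leaves room for a minimizer that overfits harmlessly. The next theorem shows that the objective cannot guarantee this outcome. Let $\mathcal E_n(\Psi)$ be the supremum of $\mathrm{Exc}$ over the $(\log n)^{-5/4}$-minimizers in $\overline{\mathcal R}_\infty$. This tolerance is negligible compared with the rates below.

**Theorem 3 (Best guaranteed excess risk).**
$$\inf_\Psi\mathcal E_n(\Psi)\sim\inf_{\lambda\ge0}\mathcal E_n(\lambda\mathcal I)\sim\frac{\lambda_*}{2\log n},\qquad \inf_{\gamma\ge0}\mathcal E_n(\gamma\sqrt{\mathcal I})\sim\frac{\gamma_*}{2\sqrt{\log n\,\log\log n}}.$$

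Several consequences deserve comment.

- **Risk bounds.** Suppose $\mathcal L\le\mathcal L_{\rm emp}+\Psi_n(\mathcal I)$ holds on all of $\overline{\mathcal R}_\infty$. Apply it to the near-minimizers in Theorem 3. It follows that its right side is at least $H+(\lambda_*-o(1))/(2\log n)$ at every model. No bound of this form can certify a polynomially small excess risk.
- **Width.** For $\sqrt{n\log n}\ll m\le n/\log n$, no penalty brings both errors below the order of the number of parameters divided by $n$. This does not contradict the theorem of Vera et al., whose constants depend on the class. It shows that a polynomial rate has to come from the restriction on the class.
- **The square root.** The linear penalty is asymptotically optimal among all penalties. The square root, although it matches the shape of the bound, is almost quadratically worse.
- **Architecture.** RBM classifiers of unlimited width are consistent when $\lambda_n\to0$ and $\lambda_n\log n\to\infty$. For Gaussian encoders with $n$ hidden ReLU units, no penalty makes both errors vanish.

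## 4 Assessing the Source of the Slow Rate

### 4.1 About the Model Class

In their RBM experiments, Vera et al. use weight decay as a convenient substitute for an information penalty. In our setting the substitute needs exponentially fewer samples. Write $\|\mathbf w\|^2=\sum_j\|w_j\|_2^2$.

**Proposition 1.** *Let $\xi=n^{-1/(d+2)}$. Every model within $\tau$ of minimizing $\mathcal L_{\rm emp}+\xi\|\mathbf w\|^2$ over $\mathcal R_\infty$ or $\overline{\mathcal R}_\infty$ satisfies $\mathrm{Exc}+|\mathrm{Gen}|\le C(\xi^{3/7}+\tau)$ for large $n$.*

*Proof.* We have $\mathrm{kl}(\sigma(a)\Vert\sigma(a'))\le(a-a')^2/8$. Summing over units and applying Pinsker's inequality shows that $\ell_\theta(\cdot,y)$ is $(M\|\mathbf w\|/4)$-Lipschitz.

Divide $[0,1]^d$ into $K=\lceil1/\xi\rceil^d$ equal cubes. The $\ell_1$ distance between the empirical and true laws of (cube, label) has mean at most $\sqrt{2K/n}=O(\xi)$. By McDiarmid's inequality and Borel–Cantelli, it is almost surely $O(\xi)$. Hence, for all models,
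$$|\mathrm{Gen}|\le C\xi(1+\|\mathbf w\|)\le C'\xi+\tfrac12\xi\|\mathbf w\|^2.$$
Comparison with the model of Lemma 2 for $\alpha=0$ now gives
$$\mathrm{Exc}+\tfrac12\xi\|\mathbf w\|^2\le C(D+\xi D^{-4/3})+\tau .$$
Take $D=\xi^{3/7}$. ∎

### 4.2 About the Variational Loss

The loss (3) is an upper bound on the log loss of the averaged classifier $\bar Q(x)=\mathbb E[Q(U)|X=x]$. Averaging does not restore a polynomial rate.

**Proposition 2.** *In the second case of Theorem 2(b), let $\Theta=\overline{\mathcal R}_\infty$ and suppose the decoder minimizes $\mathcal L_{\rm emp}$ for the chosen encoder. Then $\mathbb E\,\mathrm{kl}(\eta\Vert\bar Q(X))\ge\kappa\lambda_n^2\ge\kappa\lambda_*^2/\log^2n$ for large $n$.*

*Proof.* The optimal $Q(u)$ is the empirical conditional mean of $Y$ given $U=u$, clipped to $[c,1-c]$. So $(Y-Q(U))(Q(U)-\frac12)$ has nonnegative empirical mean.

By (15) and the proof of Theorem 2(b), the empirical and true laws of $(U,Y)$ are within $2\alpha+8\Lambda^{-2}=o(\lambda_n)$ in $\ell_1$, with $\alpha$ as in Appendix B.1. Therefore
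$$\begin{aligned}\mathbb E[(\eta-\bar Q(X))(\eta-\tfrac12)]&=\mathbb E(\eta-Q(U))^2+\mathbb E[(Y-Q(U))(Q(U)-\tfrac12)]\\&\ge c(1-c)\,\mathrm{Exc}-o(\lambda_n),\end{aligned}$$
where we used $\mathrm{kl}(p\Vert p')\le(p-p')^2/(p'(1-p'))$. Since $\mathrm{Exc}\sim\lambda_n/2$, we get $\mathbb E|\eta-\bar Q(X)|\ge\kappa\lambda_n$. The inequalities of Pinsker and Jensen finish the proof. ∎

## 5 Summary and Concluding Remarks

Mutual information alone can regularize RBM encoders of unlimited width, but only at the rate $\lambda_*/(2\log n)$. Neither exact knowledge of the information nor a different function of it improves this rate. Any further improvement must use some other property of the model.

The results concern the population mutual information, which is the quantity in the bound of Vera et al. They do not cover its training-set estimate, the sum $\sum_j\mathcal I(U_j;X)$, or the KL divergence to a fixed prior. Those surrogates may regularize better than the quantity they approximate. The sharp constants are asymptotic, with $d$ fixed. We also leave open whether exact minimizers can overfit harmlessly, since Theorem 3 concerns the worst near-minimizer.

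## Appendix A. Proof of Theorem 1

Lemma 1 shows that an accurate model must use a certain amount of information. Lemma 2 builds a competitor that gives up some accuracy and spends the saving on memorization. The theorem then follows from (4).

Below, $\omega:(0,\infty)\to[0,\infty)$ is a bounded deterministic function with $\omega(D)\to0$ as $D\to0$. It is chosen large enough for both lemmas.

### A.1 The Information Cost of Accuracy

Put $K(u)=\mathrm{KL}(P_{X|U=u}\Vert P_X)$, so that $\mathcal I=\mathbb EK(U)$. We need the Shannon lower bound restricted to a set of outputs.

**Lemma 1.** *Consider any model and any measurable set $\mathcal A$ of outputs, with $P(U\notin\mathcal A)=\alpha$. If $D>0$ and $\mathbb E[\mathrm{kl}(\eta\Vert Q(U))\mathbf 1\{U\in\mathcal A\}]\le D$, then*
$$\mathbb E[K(U)\mathbf 1\{U\in\mathcal A\}]\ge R(D)-\omega(D)-\alpha\log\frac1{\alpha\sqrt D}.$$
*In particular, $\mathrm{Exc}\le D$ implies $\mathcal I\ge R(D)-\omega(D)$.*

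*Proof.* For $p,p'\in[c,1-c]$, let $s=2\arcsin\sqrt p$ and $s'=2\arcsin\sqrt{p'}$. Uniformly in this range,
$$\mathrm{kl}(p\Vert p')=\tfrac12(s-s')^2+O(|s-s'|^3),\qquad \mathrm{kl}(p\Vert p')\ge\kappa(s-s')^2 .$$
Integrating over the corresponding range of $s$ gives
$$\sup_{p'}\int e^{-\mathrm{kl}(p\Vert p')/(2D)}ds\le\sqrt{4\pi D}\,e^{\omega(D)}.$$
The Donsker–Varadhan inequality therefore yields
$$K(u)\ge\mathbb E\Big[-\frac{\mathrm{kl}(\eta\Vert Q(u))}{2D}-\log f_S(S)\,\Big|\,U=u\Big]-\tfrac12\log(4\pi D)-\omega(D).$$
Since $\mathbb E[1/f_S(S)]\le\pi$, Jensen's inequality gives $\mathbb E[-\log f_S(S)\,\mathbf 1\{U\notin\mathcal A\}]\le\alpha\log(\pi/\alpha)$. Integrating the last display over $\mathcal A$, we obtain the lower bound
$$R(D)-\omega(D)-\alpha\log\frac{\pi}{\alpha\sqrt{4\pi D}}.$$
Finally, $\pi<\sqrt{4\pi}$. ∎

### A.2 A Model That Memorizes Part of the Sample

Apply the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) to $Z+3BY$, together with Borel–Cantelli. Almost surely, the $Z_i$ are distinct and, for large $n$,

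$$|(P_n-P)(Z\in J,Y=y)|\le\varepsilon_n\quad\text{for all intervals }J\text{ and labels }y.\tag{6}$$

Suppose the loss of a model $\theta_0$ has the form $g(Z,Y)$, with $g(\cdot,y)$ monotone for each $y$. Let $g_\alpha$ equal $\ell_0$ on $\{|z|<t_\alpha\}$ and $g$ elsewhere. Since $\mathbb E[g|X]\ge h(\eta)$, we have $Pg_\alpha\le\mathcal L(\theta_0)-\Gamma(\alpha)$. Each superlevel set of $g_\alpha(\cdot,y)$ is a union of at most three intervals, so (6) gives

$$P_ng_\alpha\le H+\mathrm{Exc}(\theta_0)-\Gamma(\alpha)+6M\varepsilon_n.\tag{7}$$

**Lemma 2.** *There is $D_0>0$ such that the following holds under (6). For all $D\in(0,D_0]$ and $\alpha\in[0,1]$, some $\theta'\in\mathcal R_\infty$ with at most $D^{-2/3}+n(\alpha+2\varepsilon_n)+2$ units satisfies*

$$\mathcal I(\theta')\le R(D)+\alpha\Lambda+\omega(D),\tag{8}$$

$$\mathcal L_{\rm emp}(\theta')\le H+(1+\omega(D))D-\Gamma(\alpha)+7M\varepsilon_n.\tag{9}$$

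*For $\alpha=0$ it also satisfies $\|\mathbf w\|^2\le CD^{-4/3}$.*

*Proof.* All limits are as $D\to0$, uniformly in $|z|\le B_0$.

**Step 1: an accurate encoder.** Set
$$k=\lceil D^{-2/3}\rceil,\qquad \Delta=\frac{1-2c}{k},\qquad \beta=\frac{\Delta}{2D}.$$
Then $\beta\to\infty$, $\beta\Delta\to0$ and $\Delta^2=o(D)$. Let $z_j=\sigma^{-1}(c+j\Delta)$ for $0\le j\le k$. The spacings satisfy $\Delta_j:=z_j-z_{j-1}=(1+O(\Delta))\Delta/\sigma'(z_j)$.

Take units $U_j\sim\mathrm{Bernoulli}(\sigma(\beta(Z-z_j)))$ for $1\le j\le k$. Their squared weight norm is $k\beta^2\|v\|_2^2=O(D^{-4/3})$. Put
$$\hat Z=-B+\sum_j\Delta_jU_j\in[-B,B],\qquad N=\sum_jU_j .$$
Let $\theta_0$ be this encoder with decoder $\sigma(\hat Z)$. Since $\hat Z$ is stochastically increasing in $Z$, inequality (7) applies to $\theta_0$.

For any $\phi$ of total variation $O(1)$, we have $\sum_j\Delta_j\phi(z_j)=\int_{-B}^B\phi+O(\Delta)$. Apply this to $\sigma(\beta(z-t))$ and $\sigma'(\beta(z-t))$, multiplied by the appropriate power of $\sigma'(t)$. Conditionally on $Z=z$, we find

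$$\begin{aligned}\mathbb E\hat Z&=z+O(\Delta),&\mathrm{Var}\,\hat Z&\sim\frac{\Delta}{\beta\sigma'(z)}=\frac{2D}{\sigma'(z)},\\ \Delta\,\mathbb EN&\to\sigma(z)-c,&\mathrm{Var}\,N&\sim\frac{\sigma'(z)}{\beta\Delta}\to\infty.\end{aligned}\tag{10}$$

The summands of $\hat Z$ are conditionally independent and of size $O(\Delta)$, so its fourth central moment is $O(D^2)$. Also,
$$\mathrm{kl}(\sigma(z)\Vert\sigma(\hat z))=\tfrac12\sigma'(z)(\hat z-z)^2+O(|\hat z-z|^3).$$
Together with (10), this gives $\mathrm{Exc}(\theta_0)\sim D$.

**Step 2: its information.** All units have the same slope, so $N$ is sufficient for $Z$. Thus $\mathcal I(\theta_0)=\mathcal H(N)-\mathcal H(N|Z)$. By (10) and Lemma 5,
$$\mathcal H(N|Z)\ge\tfrac12\mathbb E\log\frac{2\pi e\,\sigma'(Z)}{\beta\Delta}-o(1).$$

Let $A$ be an independent uniform variable on $[0,1]$. The variable $c+\Delta(N+A)$ lies in $[0,2]$ and has differential entropy $\mathcal H(N)+\log\Delta$. By (10), it converges in law to $\eta$. Differential entropy on a bounded interval is weakly upper semicontinuous, because KL divergence from the uniform law is weakly lower semicontinuous. Hence $\mathcal H(N)\le\mathcal H_d(\eta)-\log\Delta+o(1)$.

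A change of variables gives $\mathcal H_d(S)=\mathcal H_d(\eta)-\frac12\mathbb E\log\sigma'(Z)$. Since $\Delta/\beta=2D$, we conclude that $\mathcal I(\theta_0)\le R(D)+o(1)$.

**Step 3: memorization.** Let $r\le n(\alpha+2\varepsilon_n)$ be the number of sample points with $|Z_i|<t_\alpha$. If $r=0$, take $\theta'=\theta_0$. Otherwise choose $t<t_\alpha$ so that these points all lie in $(-t,t)$. Append $r+1$ hard threshold units $U'$, placed at $\pm t$ and at the midpoints between consecutive points.

Add to the logit $\hat Z$ the step function that equals $2B(2Y_i-1)$ on the cell of each such $Z_i$ and vanishes outside $(-t,t)$. This function is affine in $U'$. After clipping, the empirical risk is exactly $P_ng_\alpha$, which is bounded by (7).

Let $T$ indicate whether $Z$ is below, inside or above $(-t,t)$. Then
$$\mathcal I(U,U';X)\le\mathcal I(\theta_0)+\mathcal H(T|U)+\mathcal H(U'|T).$$
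The last term is at most $\alpha\log r\le\alpha\Lambda$. Guessing $T$ from $\hat Z$ fails only if $|\hat Z-Z|>D^{1/4}$ or $Z$ is within $D^{1/4}$ of $\pm t$. Since $Z$ has a bounded density, this has probability $O(D^{1/4})$. Fano's inequality gives $\mathcal H(T|U)=o(1)$, uniformly in $t$.

Finally, replace the hard thresholds by sigmoid units whose slopes tend to infinity. The alphabet is finite, $Z$ has no atoms, and no sample point lies on a threshold. So both $\mathcal I$ and $\mathcal L_{\rm emp}$ converge to their hard-threshold values. A large finite slope changes them by at most $D$ and $M\varepsilon_n$ respectively. ∎

### A.3 Completing the Proof

Write $\rho=\rho_n$. In both parts $\varepsilon_n=o(\rho)$ and $n\varepsilon_n=o(m_n)$.

**Part (a).** Put $\kappa=\lambda_*/13$ and suppose $\mathrm{Exc}(\hat\theta_n)\le\kappa\rho$. By Lemma 1,
$$\mathcal I(\hat\theta_n)\ge R(2\kappa\rho)+\tfrac12\log2-o(1).$$
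Apply Lemma 2 with $D=2\kappa\rho$ and $\alpha=\rho/4$. The resulting model has at most $m_n/4+o(m_n)$ units. Its information is at most $R(2\kappa\rho)+\frac14+o(1)$, which is less than $\mathcal I(\hat\theta_n)$ for large $n$. By (4) and (9),
$$\mathrm{Gen}(\hat\theta_n)\ge H-\mathcal L_{\rm emp}(\hat\theta_n)\ge\big(\lambda_*/4-2\kappa-o(1)\big)\rho\ge\kappa\rho .$$

**Part (b).** Suppose $\mathrm{Exc}(\hat\theta_n)\le\kappa\rho$. Since $\omega$ is bounded, Lemma 1 gives $\mathcal I(\hat\theta_n)\ge\frac12\log(C_1/(\kappa\rho))$, with $C_1$ independent of $\kappa$. Take $\kappa\le C_1/2$ and $\nu^2=2B^2\kappa\rho/C_1\le B^2$.

Let $\theta_0$ have encoder $\mathcal N(Z,\nu^2)$ and use the clipped $U$ as its logit. Its loss is monotone in $Z$, and $\mathrm{Exc}(\theta_0)\le\nu^2/8$. With $\alpha=\rho/4$, add a triangular spike to the mean at each $Z_i\in(-t_\alpha,t_\alpha)$. Choose the signed heights so that the loss at these points is at most $\ell_0+\varepsilon_n$. Then make the spikes so narrow that they cover no other sample point and $\mathbb E\mu(X)^2\le B^2$.

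This model uses at most $3n(\alpha+2\varepsilon_n)+1\le m_n$ ReLU units. By the Gaussian channel bound, its information is at most
$$\tfrac12\log(1+B^2/\nu^2)\le\tfrac12\log(2B^2/\nu^2)\le\mathcal I(\hat\theta_n).$$
Now (4), (7) and $\Gamma(\alpha)\ge\alpha\Gamma(1)$ give $\mathrm{Gen}(\hat\theta_n)\ge\Gamma(1)\rho/4-\nu^2/8-o(\rho)$. This is at least $\kappa\rho$ when $\kappa$ is small enough. ∎

## Appendix B. Proof of Theorems 2 and 3

### B.1 Coarse and Sharp Outputs

Fix $\theta\in\overline{\mathcal R}_\infty$. For each output $u$, the function $q_u(x)=q(u|x)$ is a product of sigmoids of affine functions, so it is positive and log-concave. All integrals and maxima below are over $[0,1]^d$. Set
$$q_u^*=\max_xq_u(x),\qquad V(u)=\frac1{q_u^*}\int q_u(x)\,dx,\qquad V_n=\frac{\Lambda^{2d+6}}n.$$
Call $u$ *sharp* if $V(u)<V_n$, and *coarse* otherwise.

Let $p(u,y)$ and $\hat p(u,y)$ be the true and empirical means of $q_u(X)\mathbf 1\{Y=y\}$. Let $l(u,y)$ be the decoder's log loss, and put $W_u=\sum_y\hat p(u,y)(l(u,y)-\ell_0)\ge0$. We summarize the model by three numbers:
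$$\alpha=P(U\text{ sharp}),\qquad E=\Lambda^{-2}+\mathbb E[\mathrm{kl}(\eta\Vert Q(U))\mathbf 1\{U\text{ coarse}\}],\qquad W=\sum_{u\text{ sharp}}W_u .$$

**Lemma 3.** *Let $\Lambda'=\Lambda-(2d+11)\log\Lambda$. For large $n$, every $\theta\in\overline{\mathcal R}_\infty$ satisfies*

$$E-\Lambda^{-2}\le\mathrm{Exc}\le E+M\alpha,\tag{11}$$

$$\max\{|\mathrm{Gen}|,W\}\le M\alpha+C\Lambda^{-2},\tag{12}$$

$$\mathcal L_{\rm emp}\ge H+E+W-\Gamma(\alpha)-C\Lambda^{-2},\tag{13}$$

$$\mathcal I\ge\alpha\Lambda'+\big(R(E)-\omega(E)\big)_+-3/\Lambda.\tag{14}$$

*Proof.* Inequality (11) holds because $0\le\mathrm{kl}(\eta\Vert Q)\le M$.

The superlevel sets of $q_u$ are convex. Integrating Lemma 6 over the levels in $(0,q_u^*)$ gives
$$|\hat p(u,y)-p(u,y)|\le\Lambda^{-2}\Big(\int q_u+V_nq_u^*\Big).$$
For coarse $u$, the right side is at most $2\Lambda^{-2}\int q_u$. Since $\sum_u\int q_u=1$,

$$\sum_{u\text{ coarse}}\sum_y|\hat p(u,y)-p(u,y)|\le4\Lambda^{-2}.\tag{15}$$

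By taking complements, the empirical mass $\hat\alpha$ of the sharp outputs is within $4\Lambda^{-2}$ of $\alpha$. This proves (12).

The sharp outputs contribute $\ell_0\hat\alpha+W$ to $\mathcal L_{\rm emp}$. By (15), the coarse outputs contribute $\mathbb E[h(\eta)\mathbf 1\{U\text{ coarse}\}]+E+O(\Lambda^{-2})$. Applying (5) with $\varphi(X)=P(U\text{ sharp}\,|X)$ proves (13).

For (14), let $x_u$ maximize $q_u$. Log-concavity gives $\sqrt{q_u(x)q_u^*}\le q_u((x+x_u)/2)$, and so $\int\sqrt{q_uq_u^*}\le2^d\int q_u$. Consequently,
$$\mathbb E\sqrt{q_U^*/q_U(X)}\le F\sum_u\int\sqrt{q_uq_u^*}\le2^dF.$$
By Jensen's inequality,
$$\mathbb E\Big[\log\frac{q_U^*}{q_U(X)}\,\mathbf 1\{U\text{ sharp}\}\Big]\le2\alpha\log\frac{2^dF}\alpha .$$
A sharp output has $P(U=u)\le FV_nq_u^*$. Since $K(u)=\mathbb E[\log(q_u(X)/P(U=u))\,|\,U=u]$, it follows that
$$\mathbb E[K(U)\mathbf 1\{U\text{ sharp}\}]\ge\alpha\log\frac1{V_n}-\alpha\log(4^dF^3)-2\alpha\log\frac1\alpha .$$
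For the coarse outputs, use $K\ge0$ and Lemma 1 with $D=E\ge\Lambda^{-2}$:
$$\mathbb E[K(U)\mathbf 1\{U\text{ coarse}\}]\ge\big(R(E)-\omega(E)\big)_+-\alpha\log\frac1\alpha-\alpha\log\Lambda .$$
Add the last two bounds. Since $\alpha\log(1/\alpha)\le\alpha\log\Lambda+1/\Lambda$, and $4^dF^3\le\Lambda$ for large $n$, we obtain (14). ∎

**Lemma 4.** *Let $\theta$ be a $\tau$-minimizer over $\mathcal R_\infty$ or $\overline{\mathcal R}_\infty$, with $\tau\le1/\Lambda$. Put $\iota=\min\{1,\mathcal I/\Lambda\}$ and $e_n=(\log\Lambda)/\Lambda$. For large $n$,*
$$\alpha\le\iota+Ce_n,\qquad \iota\le C(\mathrm{Gen}_++e_n),\qquad W\le Ce_n .$$

*Proof.* The first bound follows from (14) and $\alpha\le1$. If $\iota<2e_n$, the second is immediate and the third follows from (12).

Otherwise apply Lemma 2 with $D=\Lambda^{-2}$ and memorized fraction $\iota-2e_n$. Since $R(D)+\omega(D)\le2\log\Lambda$, the competitor has information at most $\mathcal I(\theta)$. The function $\Gamma$ is $\lambda_*$-Lipschitz, so (4) gives
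$$\mathcal L_{\rm emp}(\theta)\le H-\Gamma(\iota)+Ce_n .$$
Hence $\mathrm{Gen}\ge\iota\Gamma(1)-Ce_n$. Comparison with (13) gives $W\le\Gamma(\alpha)-\Gamma(\iota)+Ce_n=O(e_n)$. ∎

### B.2 Proof of Theorem 2

The numbers $\alpha,E,W$ now refer to $\hat\theta_n$. The arguments are deterministic and apply equally to subsequences.

**Part (a).** Put $D_*=\lambda_*/(2\Lambda)$ and $s=E/D_*$. If the claim fails, then by (11) there is $\epsilon>0$ with $s\le1-\epsilon$ along a subsequence. Also $s\ge2/(\lambda_*\Lambda)$. Lemma 4 gives $\alpha\log\Lambda\to0$, so (14) becomes
$$\mathcal I\ge R(D_*)+\alpha\Lambda+\tfrac12\log(1/s)-o(1).$$
We may therefore use (4) with the model of Lemma 2 for $D=D_*$ and a memorized fraction
$$\alpha'=\alpha+\frac{\log(1/s)-o(1)}{2\Lambda}.$$
Here $\alpha<\alpha'\to0$, and hence
$$\Gamma(\alpha')-\Gamma(\alpha)=(\lambda_*-o(1))(\alpha'-\alpha)=(1-o(1))D_*\log(1/s).$$
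Combining (4), (9) and (13), and dividing by $D_*$, we get
$$(1-o(1))\log(1/s)\le1-s+o(1).$$
This is impossible, since $\log(1/s)\ge(1+\epsilon/2)(1-s)$ and $1-s\ge\epsilon$.

**Part (b).** Suppose $a=\limsup\lambda_n\Lambda<\lambda_*$, and fix $\alpha'$ with $\Gamma(\alpha')>a\alpha'$. The model of Lemma 2 with $D=\Lambda^{-2}$ and fraction $\alpha'$ has objective at most $H-\Gamma(\alpha')+a\alpha'+o(1)$. The penalty is nonnegative and $\mathcal L\ge H$, so $\liminf\mathrm{Gen}\ge\Gamma(\alpha')-a\alpha'>0$.

Now suppose $\liminf\lambda_n\Lambda>\lambda_*$ and $\lambda=\lambda_n\to0$. Lemma 2 with $D=\lambda/2$ and fraction $0$ gives

$$\mathcal L_{\rm emp}+\lambda\mathcal I\le H+\lambda/2+\lambda R(\lambda/2)+o(\lambda).\tag{16}$$

By (13), (14) and $\Gamma(\alpha)\le\lambda_*\alpha$, the left side is at least
$$H+E+\alpha(\lambda\Lambda'-\lambda_*)+\lambda\big(R(E)-\omega(E)\big)_+-o(\lambda).$$
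For some $\epsilon>0$ and large $n$, we have $\lambda\Lambda'-\lambda_*\ge\epsilon\lambda\Lambda$. Comparing the two bounds first shows that $E\to0$, and so $\omega(E)\to0$. With $s=2E/\lambda$, the comparison then reads
$$\tfrac12(s-1-\log s)+\epsilon\alpha\Lambda\le o(1).$$
Thus $s\to1$ and $\alpha=o(1/\Lambda)$. The claims on $\mathrm{Exc}$ and $\mathrm{Gen}$ follow from (11) and (12). The lower bound on $\mathcal I$ follows from (14), and the upper bound from (13) and (16).

**Part (c).** The first claim is proved as in (b), by choosing $\alpha'$ with $\Gamma(\alpha')>\sqrt{\alpha'}\,\limsup\gamma_n\sqrt\Lambda$. Applied to subsequences, it shows that $\mathrm{Gen}_+\to0$ forces $\liminf\gamma_n\sqrt\Lambda\ge\gamma_*$.

Consider a subsequence on which both $\mathrm{Gen}_+$ and $\mathrm{Exc}$ tend to zero. Then $\mathcal I\to\infty$ by Lemma 1, and $\mathcal I=o(\Lambda)$ by Lemma 4. The square root lies below its tangent at $\mathcal I(\hat\theta_n)$. Hence $\hat\theta_n$ is also a $\tau_n$-minimizer for the linear penalty with
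$$\lambda_n=\frac{\gamma_n}{2\sqrt{\mathcal I(\hat\theta_n)}}.$$
This multiplier satisfies $\lambda_n\Lambda\to\infty$. Comparison with a model of zero information gives $\lambda_n\mathcal I\le M+\tau_n$, so $\lambda_n\to0$.

By (b), $\mathrm{Exc}\sim\lambda_n/2$ and $\mathcal I\sim\frac12\log(1/\lambda_n)$. Therefore $\gamma_n\sim\lambda_n\sqrt{2\log(1/\lambda_n)}$, and

$$\mathrm{Exc}\sim\frac{\gamma_n}{2\sqrt{2\log(1/\gamma_n)}}.\tag{17}$$

The right side increases with $\gamma_n$. At $\gamma_n=\gamma/\sqrt\Lambda$, it is asymptotic to $\gamma/(2\sqrt{\Lambda\log\Lambda})$. This proves the lower bound, because a subsequence violating it would have $\mathrm{Exc}\to0$.

Finally, let $\gamma_n=\gamma/\sqrt\Lambda$ with $\gamma>\gamma_*$. Lemma 2 with $D=\Lambda^{-2}$ and fraction $0$ bounds the objective by $H+o(1)$. By (13), (14) and $\Gamma(\alpha)\le\gamma_*\sqrt\alpha$, the objective is at least $H+E+(\gamma-\gamma_*)\sqrt\alpha-o(1)$. So $E$ and $\alpha$ tend to zero. By (11) and (12), so do $\mathrm{Exc}$ and $\mathrm{Gen}$, and (17) applies. ∎

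### B.3 Proof of Theorem 3

The upper bounds follow from Theorem 2(b) and (c). Take $\lambda_n=a/\Lambda$ and $\gamma_n=\gamma/\sqrt\Lambda$, and then let $a\downarrow\lambda_*$ and $\gamma\downarrow\gamma_*$.

For the lower bounds, let $\tau_n=\Lambda^{-5/4}$. Take any penalties and any $(\tau_n/2)$-minimizers. For those $n$ with $\alpha<(\log\Lambda)^{-2}$, inequality (12) gives $\mathrm{Gen}=o(1/\log\Lambda)$. The required bounds then follow from Theorem 2(a) and (c).

For the remaining $n$, we alter the decoder. Put $\zeta=\Lambda^{-1/3}$, which is at most $\alpha$ for large $n$. Order the sharp outputs by increasing $W_u/P(U=u)$. Each has probability at most $FV_n\le\zeta$, so some initial segment $\mathcal A$ has probability in $[\zeta,2\zeta]$. By the ordering and Lemma 4,
$$\sum_{u\in\mathcal A}W_u\le\frac{2\zeta W}{\alpha}=O(\Lambda^{-4/3}\log^3\Lambda)=o(\tau_n).$$

For $u\in\mathcal A$, reset $Q(u)$ to $1-c$ if $\hat p(u,1)\ge\hat p(u,0)$, and to $c$ otherwise. After the change, $W_u=B\min_y\hat p(u,y)$. Before it, one of the two labels had loss at least $\log2$, so $W_u$ was at least $(\log2-\ell_0)\min_y\hat p(u,y)$. The empirical risk therefore rises by at most $o(\tau_n)$. The information is unchanged, so the new model is a $\tau_n$-minimizer.

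Since $B_0<B$, the variable $\eta$ is bounded away from $c$ and $1-c$. The new model thus has $\mathrm{Exc}\ge\kappa\Lambda^{-1/3}$, which exceeds both claimed rates. ∎

## Appendix C. Auxiliary Results

**Lemma 5.** *If $N$ is a sum of independent Bernoulli variables and $s^2=\mathrm{Var}\,N$, then $\mathcal H(N)\ge\frac12\log(2\pi es^2)-o(1)$, uniformly as $s\to\infty$.*

*Proof.* Let $\phi$ be the standard normal density. The local limit theorem for Bernoulli sums (see Pitman, 1997) states that
$$\sup_j\big|sP(N=j)-\phi((j-\mathbb EN)/s)\big|\le C_0/s$$
for an absolute constant $C_0$. With $\psi(x)=-x\log x$, we have
$$\mathcal H(N)-\log s=\frac1s\sum_j\psi(sP(N=j)).$$
For large $s$, all terms are nonnegative. The terms with $|j-\mathbb EN|\le As$ contribute $\int_{-A}^A\psi(\phi(x))\,dx+o(1)$. Let $A\to\infty$. ∎

**Lemma 6.** *Almost surely, for large $n$, all convex sets $\mathcal C\subseteq[0,1]^d$ and labels $y$ satisfy*
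$$|(P_n-P)(\mathcal C\times\{y\})|\le\Lambda^{-2}\big(\mathrm{Vol}(\mathcal C)+V_n\big).$$

*Proof.* Let $\epsilon=\kappa\Lambda^{-2}$, with $\kappa$ small. Consider the class of sets $\Pi\times\{y\}$, where $\Pi$ is an intersection of at most $J=\lceil(3/\epsilon)^d\rceil$ closed halfspaces. Its growth function satisfies $\mathsf S(2n)\le2(2n+1)^{(d+1)J}$.

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). With $t=\log(4\mathsf S(2n)/\delta)/n$, each of
$$P-P_n\le2\sqrt{tP},\qquad P_n-P\le2\sqrt{tP_n}$$
holds on the whole class with probability at least $1-\delta$. Take $\delta=n^{-2}$, so that $t=O(\Lambda^{2d+1}/n)$. Almost surely, for large $n$, every set in the class satisfies

$$|P_n-P|\le2\sqrt{tP}+4t\le\epsilon P+5t/\epsilon.\tag{18}$$

If $\mathrm{Vol}(\mathcal C)=0$, apply (18) to a hyperplane containing $\mathcal C$. Otherwise, John's theorem gives affine coordinates in which $\overline{\mathcal C}$ lies between the centred balls of radii $1$ and $d$. Let $\Pi^+$ be the intersection of its supporting halfspaces whose normals lie in an $\epsilon$-net of the unit sphere of size at most $J$.

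Every point of $\Pi^+$ has norm at most $d/(1-\epsilon)\le2d$. The support function of $\mathcal C$ is $d$-Lipschitz and at least $1$ on the sphere. Hence $\Pi^+\subseteq(1+3d\epsilon)\overline{\mathcal C}$. With $\Pi^-=\Pi^+/(1+4d\epsilon)$, we have
$$\Pi^-\subseteq\mathcal C\subseteq\Pi^+,\qquad \mathrm{Vol}(\Pi^+)=(1+4d\epsilon)^d\,\mathrm{Vol}(\Pi^-).$$
These relations also hold in the original coordinates. Apply (18) to $\Pi^\pm$ and use the bound on the density:
$$|(P_n-P)(\mathcal C\times\{y\})|\le C\epsilon\,\mathrm{Vol}(\mathcal C)+5t/\epsilon ,$$
where $C$ depends only on $d$ and $F$. Choose $\kappa\le1/C$, and note that $t/\epsilon=O(\Lambda^{2d+3}/n)=o(\Lambda^{-2}V_n)$. ∎
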